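# Answering Derivative Queries on Simple Languages in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative oracle for a language $L$ tells whether $u_1\backslash L/v_1=u_2\backslash L/v_2$. It was introduced for the inference of simple deterministic languages, with each call charged at unit cost. We show that a teacher holding a simple grammar for $L$ can answer in deterministic time polynomial in the size of the grammar and the query. The bound does not depend on the lengths of shortest words. It holds even though simple grammars for the end-marked derivatives may have to be exponentially large. If $v_1,v_2$ are replaced by sets of $k$ words, the problem remains polynomial for fixed $k$ and becomes coNP-hard in general. Under the Exponential Time Hypothesis, our exponent $O(k)$ is optimal.

## 1. Introduction

A model of learning from queries divides the work between a learner and a teacher. The learner's running time therefore says little until we know what has been left to the teacher. In Angluin's model for regular languages [An87], a teacher who holds the target automaton can answer every query in polynomial time. For context-free targets, even decidability of the teacher's task needs a proof, such as the one Kanazawa and Kappé give for congruential grammars [KK18].

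For the inference of simple languages, Yokomori [Yo88] proposed a teacher with two oracles. The *prefix-membership oracle* completes a prefix in a shortest way, which is easy when the grammar is known. The *derivative oracle* compares two languages of the form
$$u\backslash L/v=\{x\mid uxv\in L\},$$
and is charged one unit of time. We ask what this oracle actually costs.

When $v_1=v_2=\varepsilon$, a query is an instance of the equivalence problem for simple grammars. Korenjak and Hopcroft [KH66] proved this problem decidable, and Hirshfeld, Jerrum and Moller [HJM96] solved it in polynomial time; see also [BCFR06]. Caucal [Ca93] treats stateless pushdown automata that accept by stack letters, and Poças, Silva and Vasconcelos [PSV24] treat simple grammars with nonterminating symbols. The last two algorithms are polynomial in the size of the grammar and the lengths of shortest terminating words.

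A right derivative, however, need not be simple, and membership in it depends on as many as $|v|$ stack symbols at once. One can merge the bottom of the stack into a single nonterminal, add an end marker, and apply the algorithms above. This takes exponential time, and the growth of the grammar is unavoidable even for a fixed $L$ (Example 3.1). We know of no earlier bound better than exponential.

In this paper we give a polynomial-time algorithm. It extends the simple-grammar equivalence test of [HJM96] from left derivatives to two-sided ones. We summarize the lower part of a stack by a vector over GF(2). If two stacks have the same derivative but begin with different prime nonterminals, that derivative is a linear function of the two vectors. The shortest words of such derivatives can therefore have only polynomially many lengths. This limits the number of places where two exponentially long stacks need to be compared.

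Several ingredients are borrowed. Prime decompositions in compressed form come from [HJM96] and [BCFR06]. Solving an equation $AX=BY$ for its unknown tails goes back to [KH66], and is developed in [Ca93] and [PSV24]. Discarding linearly dependent tests is the method of [Sc61] and [Tz92], and linear dependence of series is central to Sénizergues' work on pushdown automata [Se01]. What we add is a solution of the tail equation that is linear in the stack contents, together with the counting of shortest-word lengths that makes the whole computation polynomial.

Section 2 fixes notation. Section 3 represents derivatives by marked words and solves the tail equation. Section 4 presents the algorithm, its analysis, an example run, and the extension to sets of words. Section 5 contains closing remarks. Nothing below depends on the inference algorithm of [Yo88].

## 2. Preliminaries

**Definition (Simple grammar / Norm / Key letter)**

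A *simple grammar* $G$ has nonterminals $N$, terminal letters $\Sigma$, an initial symbol $S$, and rules $A\to a\alpha$ with $a\in\Sigma$ and $\alpha\in N^*$. There is at most one rule for each pair $(A,a)$. We assume that every nonterminal generates some word.

Put $(A\beta)\cdot a=\alpha\beta$ if $A\to a\alpha$ is a rule. In all other cases, including $\varepsilon\cdot a$ and $\bot\cdot a$, the result is $\bot$. Extend this notation to words. Then $x\in L(\alpha)$ iff $\alpha\cdot x=\varepsilon$, and $L(\alpha)$ is prefix-free.

The *norm* $\|\alpha\|$ is the length of a shortest word of $L(\alpha)$, and $\|\bot\|=\infty$. Norms are additive and can be computed in binary in polynomial time. Reading a letter lowers the norm by at most one. The *key letter* of $A$ is the alphabetically first $a$ with $\|A\cdot a\|=\|A\|-1$.

**Definition (Series / Order)**

A *series* is a formal sum of words of $\Sigma^*$ with coefficients in GF(2), with the usual sum and concatenation product. The coefficient of $y$ in the left derivative $x\backslash X$ is the coefficient of $xy$ in $X$. The *order* $\operatorname{ord}X$ is the length of a shortest word occurring in $X$, with $\operatorname{ord}0=\infty$.

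We have $\operatorname{ord}XY=\operatorname{ord}X+\operatorname{ord}Y$, so there are no zero divisors. Nonzero series of distinct orders are linearly independent, which gives the following.

**[Observation]** The nonzero elements of an $r$-dimensional space of series have at most $r$ different orders.

We also write $\alpha$ for the sum of the words of $L(\alpha)$, and read $\bot$ as $0$. By prefix-freeness this notation respects products. If no proper prefix of $x$ belongs to $L(\alpha)$, then $x\backslash(\alpha X)=(\alpha\cdot x)X$.

A *straight-line program* (SLP) is an acyclic context-free grammar with one rule per nonterminal. It describes a single word, possibly of exponential length. Our algorithm uses two known results.

**Proposition 2.1** ([HJM96]) *Given a simple grammar and $\alpha,\beta\in N^*$, one can decide whether $L(\alpha)=L(\beta)$ in polynomial time.*

**Proposition 2.2** ([Pl94], [HJM96]) *Equality of the words described by two SLPs is decidable in polynomial time.*

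SLPs for concatenations, factors and powers are easily built in polynomial time, with positions and exponents given in binary. Binary search then finds the longest common prefix of two such words in polynomial time.

## 3. Characterizations of Derivatives

### 3.1 Simple Grammars and Primes

We first show why a query cannot be answered efficiently by constructing simple grammars for its two sides.

**Example 3.1**

Let $L=L(A)$, where
$$A\to 0\mid s\mid aAA\mid bBA,\qquad B\to 1\mid s\mid aAB\mid bBB,$$
and let $K=L/s^r$. Each $\gamma\in\{A,B\}^{r-1}A$ is reached from $A$ by a word $x_\gamma\in\{a,b\}^{r-1}$, and $x_\gamma\in K$.

Let $y_\gamma\in\{0,1\}^{r-1}$ be the word that pops the first $r-1$ symbols of $\gamma$. Then $x_{\gamma'}y_\gamma a^{r-1}\in K$ iff $\gamma'=\gamma$. With an end marker $\dashv$, the languages $x_\gamma\backslash(K{\dashv})$ are therefore distinct, and each has a word of length one. In a simple grammar for $K{\dashv}$, each must be the language of a single nonterminal. Such a grammar has at least $2^{r-1}$ nonterminals. □

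**Definition (Prime)**

List the nonterminals in order of nondecreasing norm. For $i\le\|B\|$, let $[B]_i$ be the word obtained from $B$ by reading, $i$ times, the key letter of the current first symbol. Call $B$ *composite* if
$$L(B)=L(A\,[B]_{\|A\|})$$
for some earlier nonterminal $A$, and *prime* otherwise. Let $\Pi$ be the set of primes, and let $n=|\Pi|$.

To compute $[B]_i$ for $i>0$, apply the rule for the key letter, skip the symbols that are wholly consumed, and recurse into at most one symbol, which has smaller norm. The result has length at most the size of $G$. By Proposition 2.1, the primes can be found in polynomial time.

Choose one decomposition for each composite. It involves only earlier nonterminals, so these decompositions form an SLP. They define a morphism $\varphi:N^*\to\Pi^*$ with $L(\varphi(\alpha))=L(\alpha)$.

**Lemma 3.1**

*If $P,Q$ are distinct primes and $PX=QY$ for series $X,Y$, then $X=Y=0$.*

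*Proof.* Otherwise both $X$ and $Y$ are nonzero. Say that $P$ precedes $Q$. Let $x$ consist of the first $\|P\|$ key letters read from $Q$, and put $\delta=Q\cdot x=[Q]_{\|P\|}$. Taking the derivative by $x$ gives $(P\cdot x)X=\delta Y$. Moreover,
$$\operatorname{ord}(\delta Y)=\|Q\|-\|P\|+\operatorname{ord}Y=\operatorname{ord}X.$$
Hence $P\cdot x=\varepsilon$ and $X=\delta Y$. It follows that $(P\delta-Q)Y=0$, so $L(P\delta)=L(Q)$. This makes $Q$ composite, a contradiction. □

**[Convention]**

From now on we use the rules $P\to a\,\varphi(P\cdot a)$ for $P\in\Pi$, which generate the same languages. The notation $\alpha\cdot x$ refers to these rules. The words $P\cdot a\in\Pi^*$ are called *bodies* and are stored as SLPs.

### 3.2 Observers and Marked Words

**Definition (Observer)**

An *observer of size $m$* consists of a GF(2)-vector space $V$ of dimension at most $m$, a linear form $\lambda$ on $V$, and a linear map $c\mapsto Pc$ for each prime $P$. Words act by $\varepsilon c=c$ and $(\alpha\beta)c=\alpha(\beta c)$. We require
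$$\gamma c=0\quad\text{whenever }\|\gamma\|\ge m.$$
For $\gamma\in\Pi^*$ and $c\in V$, define
$$F(\gamma,c)=\sum_{x:\ \gamma\cdot x\notin\{\varepsilon,\bot\}}\lambda\big((\gamma\cdot x)c\big)\,x .$$

This series is linear in $c$. Separating the words that exhaust $\alpha$ from those that do not gives
$$F(\alpha\beta,c)=F(\alpha,\beta c)+\alpha F(\beta,c).\tag{1}$$

**Lemma 3.2**

*For a nonempty word $v$, one can construct in polynomial time an observer $V_v$ of size $|v|+1$ and a vector $e$ such that $\lambda(\gamma e)=1$ iff $v\in L(\gamma)$. Consequently, $F(\gamma,e)$ is the sum of the words of $L(\gamma)/v$.*

*Proof.* Let $V_v$ be the space of GF(2)-valued functions on the suffixes of $v$. Put
$$(\gamma c)(s)=\sum_{s=yz,\ y\in L(\gamma)}c(z),\qquad \lambda(c)=c(v),$$
and let $e$ be the indicator function of $\varepsilon$. This is an action because products of prefix-free languages are unambiguous. It vanishes when $\|\gamma\|>|v|$. The matrices of the primes are found by running the original grammar on the factors of $v$. □

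**Definition (Marked word / Block / Agreement)**

A *marked prime* is a pair $(P,c)\in\Pi\times V$. It acts on series by
$$(P,c)X=F(P,c)+PX.$$
A *marked word* is a sequence of marked primes and acts by composition. Its norm is that of its underlying word over $\Pi$.

The *block* $\alpha[c]$ is obtained from $\alpha$ by giving each position the mark $\beta c$, where $\beta$ is the suffix of $\alpha$ after that position. The position is *active* if $\|\beta\|<m$.

Put $K_P=\{c\mid F(P,c)=0\}$. Two marked primes $(P,c)$ and $(Q,d)$ *agree* if $P=Q$ and $c-d\in K_P$.

By (1), we have $\alpha[c]X=F(\alpha,c)+\alpha X$. A nonempty block has at most $m$ active positions, including its last position. All other marks are zero, whatever $c$ is.

**Lemma 3.3**

1. *The constant term of $(P,c)X$ is $\lambda(Pc)$. Its derivative by $a$ is $(P\cdot a)[c]X$, or $0$ if $P\cdot a=\bot$.*
2. *For every marked word $U$, the series $X$ is a left derivative of $UX$.*
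3. *$(P,c)X=(P,d)Y$ holds iff $X=Y$ and $c-d\in K_P$.*
4. *The spaces $K_P$ are computable in polynomial time.*

*Proof.* Part 1 follows from the definitions. For $x\in L(P)$ we have $x\backslash((P,c)X)=X$, which gives parts 2 and 3.

For part 4, consider the following conditions on a family of subspaces $J_P\subseteq V$:

- $\lambda(Pc)=0$ for all $c\in J_P$;
- $\beta J_P\subseteq J_R$ whenever $R\beta$ is a suffix of a body of $P$.

By parts 1 and 3, the family $(K_P)$ satisfies them. Conversely, suppose that $(J_P)$ satisfies them. Using (1) and induction on $|x|$, the coefficient of $x$ in $F(P,c)$ vanishes for all $P$ and all $c\in J_P$. Thus $(K_P)$ is the largest such family.

Only active positions impose conditions of the second kind, so there are polynomially many conditions. Start with $J_P=V$ for all $P$. Whenever a condition fails, restrict $J_P$ to the vectors that satisfy it. The total dimension can drop at most $mn$ times. □

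**Definition (Lasso / Value)**

A *lasso* is an infinite marked word $HE^\omega$, where $H,E$ are finite and $E$ is nonempty. The *value* of $W=(P_1,c_1)(P_2,c_2)\cdots$ is
$$\operatorname{val}W=\sum_{i\ge1}P_1\cdots P_{i-1}F(P_i,c_i).$$
The sum is well defined because its $i$-th term has order at least $i-1$. We have $\operatorname{val}(UW)=U\operatorname{val}W$. Let $\mathbf O=(R,0)^\omega$, where $R$ is any fixed prime. Its value is $0$.

**Lemma 3.4**

*Let lassos be given by SLPs for the underlying words of $H$ and $E$, and by lists of their nonzero marks. In polynomial time one can test whether a lasso has value zero. One can also find the first position where two lassos disagree, or determine that there is none, in which case their values are equal.*

*Proof.* By Lemma 3.3(3), the value is zero iff $c_i\in K_{P_i}$ for every $i$.

For the comparison, replace each mark by a canonical representative modulo the corresponding $K_P$, representing the zero class by $0$. Agreement then becomes equality. Cutting the SLPs at the listed positions gives SLPs for the marked words. Two lassos $HE^\omega$ and $H'E'^\omega$ coincide if their first $|H|+|H'|+|E||E'|$ symbols do. Proposition 2.2 and binary search apply to these prefixes. □

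### 3.3 Solving the Tail Equation

We now study the equation
$$(P,c)X=(Q,d)Y,\qquad P\ne Q.\tag{2}$$

**Lemma 3.5**

*Over all primes $P\neq Q$ and all solutions $(c,d,X,Y)$ of (2), the nonzero common values of the two sides have at most $mn^2$ different orders.*

*Proof.* For fixed $P,Q$, the solutions form a vector space. By Lemma 3.1, its projection to $(c,d)$ is injective, so its dimension is at most $2m$. The common value is linear in the solution. Apply the Observation to each of the fewer than $n^2/2$ unordered pairs of primes. □

**Definition (Move / Race)**

There are two kinds of *move* on a pair $(U,U')$ of nonempty marked words.

- A *deletion* is possible if both sides begin with the same prime. It removes the first marked prime of each side.
- An *$a$-step* is possible if both first primes have a rule for $a$. On each side it replaces the first marked prime, say $(R,c)$, by $(R\cdot a)[c]$.

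In a *race*, one side is the *leader*, and moves are made until a side is empty. A deletion is made whenever possible. Otherwise we make the step for the key letter of the leader's first prime. If that step is impossible, the race is *blocked*. If the number of steps exceeds
$$\rho=(2mn+1)mn^2,$$
the race is *cut off*. Deletions do not count as steps.

By Lemma 3.3, moves preserve any equation $UX=U'Y$. A move changes a first block $\alpha[c]$ into a block $\alpha'[c]$, so the number of blocks never increases. The choice of moves depends only on the underlying words.

We store the underlying words as lists of single primes and suffixes of bodies. A step lengthens each list by at most one. Consecutive deletions are performed together by finding a longest common prefix. A race thus takes polynomial time and lengthens each list by at most $\rho+1$.

**Lemma 3.6**

*Suppose that $UX=U'Y$, and that $U$ is the leader and is a product of at most two blocks. If the race is blocked, then $X=0$. If it is cut off, then $X=Y=0$.*

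*Proof.* If the race is blocked at a letter $a$, take the derivative by $a$. The other side becomes zero, so Lemma 3.3(2) gives $X=0$.

Now suppose that $(X,Y)\ne(0,0)$. By Lemma 3.3(2), the common value of the two sides is nonzero throughout the race. Just before each step, it is a common value of an equation (2).

Call a move *plain* if the leader's first mark is zero. A plain move changes the common value from $RZ$, for some prime $R$ and series $Z$, to either $Z$ or $(R\cdot a)Z$, where $a$ is the key letter of $R$. In both cases the order strictly decreases.

Suppose that a move is not plain, and that the leader's first block is $(R\beta)[c]$. Then $\|\beta\|<m$, so the norm of this block is one of at most $mn$ numbers. Every move lowers the norm of the leader's first block. Hence at most $2mn$ moves are not plain.

These moves divide the race into at most $2mn+1$ intervals, in each of which the order strictly decreases. By Lemma 3.5, at most $mn^2$ steps start in each interval. There are therefore at most $\rho$ steps. □

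**Lemma 3.7**

*For distinct primes $P,Q$, one can compute in polynomial time two lassos $\mathbf X_{PQ}(c,d)$ and $\mathbf Y_{PQ}(c,d)$ such that every solution of (2) satisfies*
$$X=\operatorname{val}\mathbf X_{PQ}(c,d),\qquad Y=\operatorname{val}\mathbf Y_{PQ}(c,d).$$
*In each of these lassos $HE^\omega$, the word $HE$ is a product of at most three blocks of the forms $\alpha[c]$, $\alpha[d]$, $\alpha[0]$. The underlying words do not depend on $c,d$.*

*Proof.* All tests below inspect only underlying words, so one computation serves for all solutions.

*(I) Eliminating one unknown.* Run two races on $((P,c),(Q,d))$, one with each side as leader. If either is cut off, or both are blocked, then $X=Y=0$ by Lemma 3.6. In that case take both lassos to be $\mathbf O$.

Otherwise one race ends with an empty side. Up to exchanging the sides, it yields
$$X=\delta[d]Y$$
for a possibly empty word $\delta$.

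It now suffices to deduce either $Y=0$, or $Y=EY$ for a nonempty product $E$ of at most two blocks. In the latter case $Y=E^jY$ for every $j$, and $E^jY-E^j0$ has order at least $j$. Hence $Y=\operatorname{val}E^\omega$. We then take $\mathbf Y_{PQ}=\mathbf O$ or $E^\omega$, respectively, and $\mathbf X_{PQ}=\delta[d]\mathbf Y_{PQ}$.

*(II) Searching for a second equation.* Call a pair *derived* if it is obtained by moves from
$$\big((P,c)\,\delta[d],\ (Q,d)\big).\tag{3}$$
Every derived pair $(U,U')$ satisfies $UY=U'Y$ and has at most two blocks on each side. We are done as soon as one of the following events occurs.

(a) A race from a derived pair is blocked or cut off. Then $Y=0$ by Lemma 3.6.

(b) A derived pair has two nonempty sides, and some letter has a rule for exactly one of the two first primes. Taking the derivative by this letter gives $Y=0$.

(c) The sides of a derived pair have different norms. Run a race led by the side of smaller norm. A step lowers the leader's norm by one and the other norm by at most one. A deletion lowers both equally. So the leader's norm remains smaller, and the race ends in (a) or in an equation $Y=EY$ with $E$ nonempty.

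To find such an event, keep a table indexed by ordered pairs $(R,R')$ of distinct primes. The entry for $(R,R')$ is the first derived pair encountered whose sides begin with $R$ and $R'$. Initially the table contains (3).

For each entry, and each letter $a$ for which an $a$-step is possible, make that step and then run a race led by the left side. Use the pairs encountered to fill empty places in the table. Stop at the first event (a), (b) or (c). Deletions preserve the difference of the norms, so pairs between consecutive deletions need not be inspected.

The search runs at most $n^2|\Sigma|$ races. The lists representing words grow only additively from one race to the next, so it takes polynomial time.

*(III) The search succeeds.* We use a standard kind of approximation argument; compare [Ja13]. Suppose that the search ends without an event. Let $\mathcal P$ be the set of underlying pairs that occurred, including those between consecutive deletions. Each has two sides of equal norm. For each pair of $\mathcal P$ other than $(\varepsilon,\varepsilon)$, the next move of the left-led race gives another pair of $\mathcal P$.

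Write $\alpha\sim_k\beta$ if $\|\alpha\cdot x\|=\|\beta\cdot x\|$ for all $x$ with $|x|\le k$. This is an equivalence relation, and

(i) $\alpha\sim_k\beta$ implies $R\alpha\sim_{k+1}R\beta$ for every prime $R$;

(ii) $\alpha\sim_k\beta$ holds iff $\alpha\gamma\sim_k\beta\gamma$.

For (i), the norms are equal while $R$ is being consumed, and this takes at least one letter. For (ii), equality of norms forces $\alpha$ and $\beta$ to be exhausted, or to fail, at the same moment.

We show by induction on $k$ that every pair of $\mathcal P$ satisfies $\sim_k$. The case $k=0$ is equality of norms. Assume the statement for $k$.

Every table entry satisfies $\sim_{k+1}$, because on each letter either both sides fail or the resulting pair is in $\mathcal P$. For the remaining pairs, (i) allows us to delete common prefixes. It therefore suffices to treat $(R\alpha,R'\beta)\in\mathcal P$ with $R\ne R'$. Let $(R\alpha_0,R'\beta_0)$ be the corresponding entry. Assume that $\|R\|\le\|R'\|$; the other case is symmetric.

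Follow the race from $(R\alpha,R'\beta)$ until the symbols descending from $R$ are exhausted. Every move lowers both norms equally, so the symbols descending from $R'$ are not exhausted earlier. We reach a pair $(\alpha,\theta\beta)$, by moves that depend only on $R$ and $R'$. The same moves take the table entry to $(\alpha_0,\theta\beta_0)$. Both resulting pairs lie in $\mathcal P$ and so satisfy $\sim_k$. By (i),
$$R\theta\beta_0\sim_{k+1}R\alpha_0\sim_{k+1}R'\beta_0 .$$
By (ii), $R\theta\sim_{k+1}R'$. Consequently,
$$R\alpha\sim_{k+1}R\theta\beta\sim_{k+1}R'\beta ,$$
which completes the induction.

In particular, $P\delta\sim_kQ$ for all $k$, so $L(P\delta)=L(Q)$. This contradicts Lemma 3.1. □

*Note.* Lemma 3.7 gives the only possible solution for each $(c,d)$. Whether it really is a solution is checked by the algorithm of the next section.

## 4. Answering Derivative Queries

### 4.1 Problem Setting

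We allow the two sides of a query to refer to different simple grammars, with initial symbols $S_1,S_2$. Take their disjoint union and add a new rule $C\to{\dashv}$ with a new letter $\dashv$. Compute the primes of this grammar.

For $i=1,2$, compute $\alpha_i=S_i\cdot u_i$ using the original rules. Put $\gamma_i=\varphi(\alpha_iC)$, or $\gamma_i=\varepsilon$ if $\alpha_i=\bot$. Then
$$u_i\backslash L(S_i)/v_i=L(\gamma_i)/(v_i{\dashv}).$$

Take the direct sum of the observers of Lemma 3.2 for $v_1{\dashv}$ and $v_2{\dashv}$, with the sum of their linear forms. It has size $m=|v_1|+|v_2|+4$. Let $e_1,e_2$ be the two distinguished vectors. The query now asks whether
$$F(\gamma_1,e_1)=F(\gamma_2,e_2).\tag{4}$$
We shall decide (4) for an arbitrary observer.

### 4.2 Decision Algorithm

Let $\mathcal W$ be the following family of lassos, each depending on a parameter $p=(c,d)\in V^2$:

- the input lassos $I_1=\gamma_1[c]\mathbf O$ and $I_2=\gamma_2[d]\mathbf O$;
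- the lassos $\mathbf X_{PQ}$ and $\mathbf Y_{PQ}$, for all $P\ne Q$;
- for all $P\neq Q$ and every letter $a$, the lassos
$$\mathbf X^a_{PQ}=(P\cdot a)[c]\,\mathbf X_{PQ},\qquad \mathbf Y^a_{PQ}=(Q\cdot a)[d]\,\mathbf Y_{PQ},$$
each replaced by $\mathbf O$ if the required rule is missing.

The number $w=|\mathcal W|$ is at most $2n^2(|\Sigma|+1)$. For $W=HE^\omega$ in $\mathcal W$, the word $HE$ has at most four blocks, and hence at most $4m$ active positions.

Write $W^{(i)}$ for $W$ with its first $i$ symbols removed. By periodicity, we can and do keep the *offset* $i$ in the range $0\le i<|HE|$.

**Definition (Claim)**

A *claim* is an expression
$$W^{(i)}(p)\doteq W'(p'),\qquad W,W'\in\mathcal W.$$
It is *true* if its two sides have equal values. Its *shape* is $(W,i,W')$, and its *vector* is $(p,p')\in V^4$. Its *defect* is the difference of the two values. For a fixed shape, the defect is a linear function of the vector.

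**[The outline of the algorithm]**

The algorithm compares the two sides of a claim up to their first disagreement. There Lemma 3.7 dictates the values of both tails. The claim is replaced by new claims, which say that the tails have these values and that these values solve (2). Only linearly independent claims of each shape are pursued.

**The Algorithm**

Put $M=64m^4w^2$. Start with an empty store and a queue containing the claim $I_1(e_1,e_2)\doteq I_2(e_1,e_2)$. While the queue is nonempty, remove a claim and process it as follows.

1. If both sides have value zero, go to the next claim. If exactly one does, halt with "No".
2. If its vector lies in the span of the vectors of the stored claims of the same shape, go to the next claim.
3. Store the claim. If more than $M$ claims are stored, halt with "No".
4. Find the first disagreement of its sides. If there is none, go to the next claim. Otherwise let the two sides, from that position on, be $(P,c)T$ and $(Q,d)T'$.
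5. If $P=Q$, or if $\lambda(Pc)\ne\lambda(Qd)$, halt with "No".
6. Add the following claims to the queue:
$$T\doteq\mathbf X_{PQ}(c,d),\qquad T'\doteq\mathbf Y_{PQ}(c,d),$$
$$\mathbf X^a_{PQ}(c,d)\doteq\mathbf Y^a_{PQ}(c,d)\quad\text{for every }a\in\Sigma .$$

When the queue is empty, halt with "Yes".

The tails $T,T'$ are suffixes of members of $\mathcal W$, with their parameters unchanged. The expressions in step 6 are therefore claims in the sense of the definition.

### 4.3 Correctness and Complexity of the Algorithm

There can be exponentially many shapes. The next lemma shows that few of them carry true claims of nonzero value.

**Lemma 4.1 (Number of offsets)**

*For fixed $W,W'\in\mathcal W$, there are at most $16m^3$ offsets $i$ such that*
$$\operatorname{val}W^{(i)}(p)=\operatorname{val}W'(p')\ne0$$
*for some $p,p'$.*

*Proof.* Let $j\ge i$ be least such that position $j+1$ of $W=HE^\omega$ is active. The last position of $HE$ is active, so $j<|HE|$, and there are at most $4m$ possibilities for $j$.

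Let $\gamma$ be the underlying word in positions $i+1,\dots,j$. Its marks are zero, so $\operatorname{val}W^{(i)}(p)=\gamma\operatorname{val}W^{(j)}(p)$. Therefore
$$\|\gamma\|=\operatorname{ord}\operatorname{val}W'(p')-\operatorname{ord}\operatorname{val}W^{(j)}(p).$$
For fixed $j$, each of the two series on the right ranges over a space of dimension at most $2m$. By the Observation, $\|\gamma\|$ has at most $4m^2$ possible values. Since primes have positive norm, $j$ and $\|\gamma\|$ determine $i$. □

**Lemma 4.2**

*If (4) holds, the algorithm answers "Yes".*

*Proof.* We show that every claim put in the queue is true. This holds for the first claim, since $\operatorname{val}I_i(e_1,e_2)=F(\gamma_i,e_i)$.

A true claim is not rejected in step 1. If it reaches step 5, cancelling the agreeing prefix by Lemma 3.3(3) gives
$$(P,c)\operatorname{val}T=(Q,d)\operatorname{val}T'.$$
The constant terms are equal. Also $P\ne Q$, since otherwise the two marked primes would agree by Lemma 3.3(3). So step 5 does not reject.

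By Lemma 3.7, the two tail claims of step 6 are true. Substituting them in the displayed equation and taking derivatives by each letter shows that the other new claims are true as well.

Every stored claim is thus true and has nonzero value. By Lemma 4.1, the stored claims have at most $16m^3w^2$ shapes. Those of one shape have linearly independent vectors, so there are at most $4m$ of them. At most $M$ claims are stored, and step 3 does not reject either.

Only stored claims create new ones, so the queue eventually becomes empty. □

**Lemma 4.3**

*If the algorithm answers "Yes", then (4) holds.*

*Proof.* By steps 1–3, the defect of every claim ever queued is a linear combination of defects of stored claims. It suffices to show that the latter all vanish.

Suppose not, and choose a stored claim whose defect $\Delta\ne0$ has least order. Every queued claim then has a defect of order at least $\operatorname{ord}\Delta$.

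The sides of the chosen claim disagree somewhere, so it reached step 6. Let $\gamma$ be the underlying word of its agreeing prefix. Write $\hat X,\hat Y$ for the values of $\mathbf X_{PQ}(c,d)$ and $\mathbf Y_{PQ}(c,d)$. Let $\Delta_1,\Delta_2$ be the defects of the two tail claims, and $\Delta_a$ the defect of the claim for the letter $a$.

By step 5 and Lemma 3.3(1),
$$(P,c)\hat X-(Q,d)\hat Y=\sum_{a}a\Delta_a .$$
Hence
$$\Delta=\gamma\big((P,c)\operatorname{val}T-(Q,d)\operatorname{val}T'\big)
=\gamma\Big(P\Delta_1+\sum_a a\Delta_a-Q\Delta_2\Big).$$
Each of $P$, $Q$ and $a$ has positive order. The right side therefore has order greater than $\operatorname{ord}\Delta$, a contradiction. □

**[Time complexity]**

The primes, the spaces $K_P$ and the family $\mathcal W$ are computed in polynomial time, by Section 3.1 and Lemmas 3.3 and 3.7. The main loop handles at most $1+M(|\Sigma|+2)$ claims.

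A claim is represented by two indices into $\mathcal W$, a binary offset and a vector. Its size therefore stays polynomial throughout the run. Processing it requires Lemma 3.4 and Gaussian elimination over GF(2). Thus (4) is decided in time polynomial in $m$ and the sizes of the grammar and the SLPs for $\gamma_1,\gamma_2$.

Together with Section 4.1, this proves our main result.

**Theorem 4.1**

*Given simple grammars $G_1,G_2$ and words $u_1,v_1,u_2,v_2$, one can decide whether*
$$u_1\backslash L(G_1)/v_1=u_2\backslash L(G_2)/v_2$$
*in deterministic time polynomial in the total length of the input.*

The theorem also lets us compare a simple grammar with a machine that reads from both ends. By a *deterministic biautomaton* we mean a complete deterministic finite automaton in which each state is designated to read either the first or the last unread letter. Equivalence tests within such models are studied in [Za21]. The following test is between the two different models.

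**Corollary 4.1**

*Equivalence of a simple grammar and a deterministic biautomaton is decidable in polynomial time.*

*Proof.* Let $L$ be the language of the grammar. For each reachable state $q$, choose a shortest path from the initial state to $q$. Let $u_q$ and $v_q$ be the prefix and suffix read along it, and put $D_q=u_q\backslash L/v_q$.

Check that $\varepsilon\in D_q$ iff $q$ is final. For each transition from $q$ to $q'$ on $a$, check that $a\backslash D_q=D_{q'}$ or that $D_q/a=D_{q'}$, according to the end that $q$ reads. These checks are derivative queries.

If the two languages are equal, then $D_q$ is the language accepted from $q$, and all checks succeed. Conversely, if all checks succeed, induction on word length shows that $D_q$ is the language accepted from $q$. For the initial state, $D_q=L$. □

### 4.4 Example Run

**Example 4.1**

Let $L$ be generated by
$$S\to aPZ\mid bQZ,\quad P\to a\mid b,\quad Q\to a\mid bP,\quad Z\to aZ\mid bZ\mid \#.$$
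The left derivatives $a\backslash L$ and $b\backslash L$ differ, since only the first contains $b\#$. We ask whether $a\backslash L/a\#=b\backslash L/a\#$.

Both right words are the same nonempty word, so we may use the single observer $V_{a\#}$ and omit the end marker. Put $f=Ze$. The first claim is
$$(P,f)(Z,e)\mathbf O\doteq(Q,f)(Z,e)\mathbf O .$$
Its sides disagree at once, and both constant terms are $1$.

For the equation $(P,c)X=(Q,d)Y$, the first race reads $a$ and gives $X=Y$. The search then reads $b$ and finds $Y=(P,d)Y$. Hence $\mathbf X_{PQ}=\mathbf Y_{PQ}=(P,d)^\omega$. The claims for the individual letters have identical sides, and both tail claims read
$$(Z,e)\mathbf O\doteq(P,f)^\omega .$$

For the equation $(Z,c)X=(P,d)Y$, the letter $\#$ forces $X=0$, and the letter $a$ gives $Y=(Z,c)X$. The only new claims with different sides read
$$(P,f)^\omega\doteq(Z,e)\mathbf O .$$
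Such a claim reproduces itself, and the repetition is discarded in step 2. The answer is "Yes". Indeed, both derivatives equal $\{a,b\}^*$. □

### 4.5 Derivatives by Sets of Words

For a finite set $D$ of words, put $u\backslash L/D=\bigcup_{v\in D}u\backslash L/v$. We use the following result of [CHKX06]. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm decides whether a graph of size $s$ has a $k$-clique in time $f(k)s^{o(k)}$, for any computable $f$.

**Theorem 4.2**

*Consider the question whether $u_1\backslash L(G)/D_1=u_2\backslash L(G)/D_2$, where $G$ is simple and each $D_i$ lists at most $k\ge1$ words. Let $s$ be the length of the input.*

1. *The question is decidable in time $s^{O(k)}$.*
2. *It is coNP-hard when $k$ is unbounded. Under ETH, it is not decidable in time $f(k)s^{o(k)}$ for any computable $f$.*

*Proof.* (1) Let $\ell$ bound the lengths of the listed words. For $D=D_i$, take the observer
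$$\bigoplus_{\emptyset\ne J\subseteq D}\ \bigotimes_{v\in J}V_{v\dashv}.$$
Its action, linear form and vector $e$ are formed by the same tensor products and sums. It has size at most $(\ell+3)^k$.

The number $\lambda(\gamma e)$ counts, modulo 2, the nonempty subsets of $\{v\in D\mid v{\dashv}\in L(\gamma)\}$. It equals $1$ exactly when this set is nonempty. Using these observers in Section 4.1 reduces the question to (4), with $m\le2(\ell+3)^k$.

(2) We reduce from the complement of the clique problem. Take a loopless graph with at least one edge, and let $k\ge2$ be at most its number of vertices. Let $\Gamma$ be the set of its edges in both orientations, and put $r=\binom k2$.

Index the positions of a word in $\Gamma^r$ by the pairs $i<j$ from $\{1,\dots,k\}$. An edge $(x,y)$ at position $(i,j)$ *assigns* $x$ to $i$ and $y$ to $j$. The graph has a $k$-clique iff some word assigns only one vertex to each index.

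For each $i$, build a partial acyclic deterministic automaton $\mathcal A_i$ accepting the words of $\Gamma^r$ that assign two different vertices to $i$. It remembers the position, the first vertex assigned to $i$, and whether a conflict has occurred. It has polynomial size and needs only one final state. Number its states $0,\dots,h_i$ so that transitions increase the number, $0$ is initial and $h_i$ is final.

Take new letters $b_{i,q}$, $\#$ and $\diamond$, and put
$$v_i=\#\,b_{i,0}\cdots b_{i,h_i-1}.$$
For $z\in\Gamma$, let the nonterminal $A_z$ generate $\diamond$ and all words $b_{i,q}\cdots b_{i,q'-1}$ such that $\mathcal A_i$ has a $z$-transition from $q$ to $q'$. These words have distinct first letters, so simple rules suffice. Add the rules
$$S_t\to z\,S_{t+1}A_z\quad(0\le t<r,\ z\in\Gamma),\qquad S_r\to\#.$$
The language $L=L(S_0)$ is the union of the sets $z_r\cdots z_1\,\#\,L(A_{z_1}\cdots A_{z_r})$.

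A factorization of $b_{i,0}\cdots b_{i,h_i-1}$ according to $A_{z_1}\cdots A_{z_r}$ is precisely an accepting run of $\mathcal A_i$ on $z_1\cdots z_r$. Thus $L/\{v_1,\dots,v_k\}$ consists of the reversals of the words of $\Gamma^r$ that contain a conflict. On the other hand, $L/\{\#\diamond^r\}=\Gamma^r$.

The two derivatives are equal iff the graph has no $k$-clique. The construction takes polynomial time and preserves $k$, which proves both assertions. □

## 5. Concluding Remarks

The teacher of [Yo88] can be realized efficiently from the target grammar. A prefix-membership query is answered by following key letters, in time polynomial in the input and the length of the answer. A derivative query is answered by Theorem 4.1. Charging the derivative oracle at unit cost therefore hides only a polynomial factor.

Two natural strengthenings of the oracle lose this property. Testing inclusion instead of equality is undecidable even when the right words are empty, by Friedman's theorem on inclusion of simple languages [Fr76]. Allowing arbitrary finite sets on the right is coNP-hard by Theorem 4.2. We leave open the exact complexity of the latter problem, for which our upper bound is exponential. We have also made no attempt to minimize the degree of the polynomial in Theorem 4.1.
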